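\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\df}{\overset{\textit{df}}{=}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Exponential Worst-Case Price of Order Preservation in the Pairwise Comparisons Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking derived from pairwise comparisons is expected to stay close to the expert's judgments when these are nearly consistent. It is also expected to preserve the order of their intensities whenever some ranking does. Ku\l{}akowski proved that the Eigenvector Method meets the first expectation, and that it meets the second for judgments that differ by a factor greater than $(1-\K)^{-2}$, where $\K$ is Koczkodaj's inconsistency index.

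This article shows that the exponent $2$ is a threshold for all priority deriving procedures. If it is replaced by any fixed $\theta\in[0,2)$, then for $n$ alternatives the worst-case ratio of the least attainable discrepancy to the inconsistency, both taken on the logarithmic scale, rises from at most $1$ to $2^{n+O_\theta(\log n)}$. Only matrices that do have an order preserving ranking are considered here. Moreover, by adding $O(\log(1/\epsilon))$ alternatives, with judgments of unrestricted size and inconsistency below $\epsilon$, one can force all order preserving rankings to replace given tie-free weights by any ordinally equivalent ones, up to normalization, a power and an error $\epsilon$. For real judgments in $[1/9,9]$, exact order preservation can still force a discrepancy above $2\%$ while $\K$ is exponentially small in $n$.
\end{abstract}

\section{Introduction}

Comparing objects two at a time became a measurement technique in psychology \cite{Thurstone} and, through Saaty's Analytic Hierarchy Process \cite{Saaty}, a common tool of decision analysis. In the pairwise comparisons (\emph{PC}) method an expert estimates the ratios between the weights of $n$ concepts, and a priority deriving procedure turns the matrix $M$ of these estimates into a ranking.

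Two ways of judging the result have received much attention. The first is cardinal. Ku\l{}akowski \cite{Notes,Source} measures the largest relative error between the ranking and a judgment, called the discrepancy $\D$, and asks that it be controlled by the inconsistency of $M$. For the Eigenvector Method and Koczkodaj's index $\K$ \cite{Koczkodaj} he proved that $1+\D\le(1-\K)^{-1}$ for every $n$. The second is ordinal. Bana e Costa and Vansnick \cite{BV} ask that the ranking preserve the order of preferences and the order of their intensities. Their objection to the Eigenvector Method is that it may break these Conditions of Order Preservation (\emph{COP}) even when another ranking meets them.

Two lines of research followed. One gives sufficient conditions. Judgments that differ by a factor greater than $(1-\K)^{-2}$ are kept in order by the eigenvector \cite[Theorem 6]{Source} and by the geometric mean \cite{KMRS}; see \cite{MK} for simulations. Whether better conditions exist is asked in \cite{Notes}, and what happens for other procedures is asked in \cite{KMRS}. The other line studies when \emph{COP} can be met \cite{CD} and designs procedures that impose it as a constraint \cite{MR}, or that minimize the number of violations first and the deviation from $M$ second \cite{Tu}. It is natural to hope that such a procedure can have both virtues: order preservation whenever it is possible, and a discrepancy comparable to the inconsistency. We know of no earlier estimate of how large its discrepancy may have to be.

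The present article shows that no procedure has both. Let $H_n(\theta)$ be the least exponent for which $1+\D\le(1-\K)^{-H_n(\theta)}$ can be achieved, on all $n\times n$ matrices that admit \emph{COP}, while keeping in order the judgments that differ by a factor greater than $(1-\K)^{-\theta}$ (Sec.~\ref{sec:price}). The results of \cite{Source} say that $H_n(2)\le1$. Our main result (Theorem~\ref{thm:main}) is that
\[
H_n(\theta)=2^{\,n+O_\theta(\log n)}\qquad\text{for every fixed }0\le\theta<2 .
\]
So every procedure with a subexponential discrepancy guarantee has the weakness found in \cite{BV}. The proof rests on a construction that makes order preservation enforce a chosen inequality between weights, even against the direct judgments (Sec.~\ref{sec:forcing}). If judgments of any size are allowed, the same construction steers order preserving rankings from given tie-free weights to any ordinally equivalent ones, up to a power (Theorem~\ref{thm:any}). An explicit family shows that for exact order preservation a fixed amount of discrepancy survives on the interval $[1/9,9]$ as $\K\to0$ and $n\to\infty$ (Sec.~\ref{sec:scale}).

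Outside decision theory, the closest work concerns ordinal embedding on the line \cite{KvL,EJ}. There the order of distances is shown to nearly determine a dense set of points, and sparse sets are known to leave much freedom. The idea of passing inequalities along successive midpoints comes from those papers. Our matrices behave differently: the order does determine the relevant ratios, but tiny errors make it determine wrong ones. Our upper bound combines Hoffman's argument for linear inequalities \cite{Hoffman} with a special case of Schinzel's determinant inequality \cite{Schinzel}. Related exponential bounds for integer models of exact additive relations can be found in \cite{KL,Zhang}.

\section{Preliminaries}

\subsection{Pairwise comparisons method}

A \emph{PC} matrix over the concepts $c_1,\dots,c_n$, $n\ge3$, is a matrix $M=[m_{ij}]$ of positive reals with $m_{ji}=1/m_{ij}$. It is consistent if $m_{ij}m_{jk}m_{ki}=1$ for all $i,j,k$. A ranking $\mu$ assigns a positive weight $\mu(c_i)$ to each concept, and a priority deriving procedure is any mapping from \emph{PC} matrices to rankings.

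\begin{definition}
Koczkodaj's inconsistency index and the global ranking discrepancy are
\[
\K(M)\df 1-\min_{i,j,k}m_{ij}m_{jk}m_{ki},\qquad
\D(M,\mu)\df\max_{i,j}\,m_{ji}\frac{\mu(c_i)}{\mu(c_j)}-1 .
\]
\end{definition}

We work with the logarithms $a_{ij}\df\ln m_{ij}$ and $x_i\df\ln\mu(c_i)$, and call the vector $x$ a ranking too. Concepts are identified with their indices, and we write $x(i)$ for $x_i$ where convenient. The two quantities above become
\begin{align}
\delta(M)&\df\max_{i,j,k}|a_{ij}+a_{jk}+a_{ki}|=-\ln(1-\K(M)),\\
d(M,x)&\df\max_{i,j}|a_{ij}-x_i+x_j|=\ln(1+\D(M,\mu)).
\end{align}
Summing the errors around a triad gives $\delta(M)\le3d(M,x)$ for every $x$. The principal eigenvector satisfies $d(M,x)\le\delta(M)$ \cite[Lemma 1]{Source}.

\subsection{Conditions of order preservation}

\begin{definition}
A ranking $x$ preserves the order of preference (\emph{POP}) if $a_{ij}>0$ implies $x_i>x_j$. For $\theta\ge0$, it preserves the order of intensity of preference with margin $\theta$ ($\theta$-\emph{POIP}) if for all $i,j,k,l$
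\begin{equation}\label{eq:poip}
a_{kl}>0\ \text{ and }\ a_{ij}-a_{kl}>\theta\,\delta(M)\qquad\text{imply}\qquad x_i-x_j>x_k-x_l .
\end{equation}
\end{definition}

The second premise means that $m_{ij}/m_{kl}>(1-\K(M))^{-\theta}$. For $\theta=0$ we write \emph{POIP}. The conditions \emph{POP} and \emph{POIP} together are \emph{COP}.

The \emph{gap} of a quadruple $(i,j,k,l)$ is the number $a_{ij}-a_{kl}$, and its \emph{form} is the linear function $\ell(x)=x_i-x_j-x_k+x_l$. Below, the word ``form'' always means a function of this kind. Indices may repeat, so a form has at most two positive and two negative terms, counted with multiplicity. The functions $x_i-x_j$ and $0$ are forms, and a quadruple with the zero form has zero gap.

\begin{remark}\label{rem:force}
If the gap of $(i,j,k,l)$ exceeds $\theta\delta(M)$, and $a_{ij},a_{kl}$ are both positive or both negative, then $\theta$-\emph{POIP} forces $\ell(x)>0$. In the negative case apply \eqref{eq:poip} to $(l,k,j,i)$, which has the same gap and the same form.
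\end{remark}

\begin{definition}
A matrix is \emph{orderable} if some ranking meets \emph{COP}. A ranking $x$ is \emph{faithful} if for every quadruple the gap and the value $\ell(x)$ have the same sign (positive, negative or zero).
\end{definition}

A faithful ranking meets \emph{COP}, including the variants that also require equal judgments to give equal ratios \cite{Tu}. All our examples have faithful rankings.

Two operations will be used. \emph{Scaling} multiplies all $a_{ij}$ and all rankings by some $\lambda>0$. It multiplies $\delta$ and $d$ by $\lambda$ and preserves the conditions above. \emph{Cloning} adds a copy of a concept, with the same judgments and with logarithmic judgment $0$ against the original. It preserves $\delta$ and the existence of a faithful ranking, and a $\theta$-\emph{POIP} ranking of the larger matrix restricts to one of the smaller matrix.

\section{The Price of Order Preservation}\label{sec:price}

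Without ordinal requirements, the least discrepancy $d$ lies between $\delta/3$ and $\delta$. The following quantity measures what the requirements add. It does not refer to any particular procedure.

\begin{definition}
The price of order preservation with margin $\theta$ is
\begin{equation}
H_n(\theta)\df\sup_M\ \inf_x\ \frac{d(M,x)}{\delta(M)},
\end{equation}
where $M$ ranges over the inconsistent orderable $n\times n$ matrices and $x$ over the rankings that meet $\theta$-\emph{POIP} for $M$.
\end{definition}

Large margins are cheap. This follows from the computation for the geometric mean in \cite[Lemma 4]{KMRS}, once two zero terms are noticed.

\begin{proposition}\label{prop:gm}
If $\theta\ge2-4/n$, then $H_n(\theta)\le1$.
\end{proposition}

\begin{proof}
Let $x_i=\frac1n\sum_k a_{ik}$. Then $a_{ij}-x_i+x_j=\frac1n\sum_k(a_{ij}+a_{jk}+a_{ki})$, and the terms $k=i,j$ vanish. Hence $d(M,x)\le(1-2/n)\delta(M)$. For each quadruple, $\ell(x)$ differs from the gap by at most $2d(M,x)\le\theta\delta(M)$, which gives \eqref{eq:poip}.
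\end{proof}

The condition \emph{POP} is cheap even with no margin.

\begin{proposition}\label{prop:pop}
If some ranking meets POP for $M$, then for every $\epsilon>0$ some ranking $x$ meets POP and has $d(M,x)\le2\delta(M)+\epsilon$.
\end{proposition}

\begin{proof}
Number the concepts so that a \emph{POP} ranking is nonincreasing. Then $a_{ij}>0$ implies $i<j$. The vector $x_i=\max_{j\ge i}a_{j1}$ is nonincreasing. For any $i,k$ and a suitable $j\ge i$,
\[
x_i-x_k\le a_{j1}-a_{k1}\le a_{jk}+\delta\le a_{ji}+a_{ik}+2\delta\le a_{ik}+2\delta .
\]
So $d(M,x)\le2\delta$, and a small perturbation makes $x$ strictly decreasing.
\end{proof}

For both conditions together we obtain a much larger bound. It will turn out to be tight up to a polynomial factor.

\begin{proposition}\label{prop:upper}
Every inconsistent orderable $n\times n$ matrix has a ranking $x$ that meets COP and satisfies $d(M,x)\le n2^n\delta(M)$.
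\end{proposition}

\begin{proof}
Take $y$ with $d(M,y)\le\delta$. \emph{COP} is a system of strict inequalities $Fx>0$ whose rows are forms, and each entry of $Fy$ is at least $-2\delta$. By linear programming duality,
\begin{equation}\label{eq:dual}
\min\{\|x-y\|_\infty: Fx\ge0\}=\max\{-u^TFy:\ u\ge0,\ \|F^Tu\|_1\le1\}.
\end{equation}
The objective on the right depends only on $F^Tu$. By Carath\'eodory's theorem for cones, some optimal $u$ is supported on $k$ linearly independent rows. All rows have sum zero, so $k\le n-1$.

Suppose that $u\ne0$. Restrict $u$ to these rows and let $B$ be a nonsingular $k\times k$ submatrix of them, so that $\|B^Tu\|_1\le1$. Each row of $F$ is a sum of two differences of unit vectors. Thus a minor of $F$ of order $j$ is a sum of $2^j$ minors of incidence matrices of directed graphs, each equal to $0$ or $\pm1$. Since $|\det B|\ge1$, the entries of $B^{-1}$ are at most $2^{k-1}$ in absolute value. Therefore $\|u\|_1\le(n-1)2^{n-2}$, which also holds if $u=0$.

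The value \eqref{eq:dual} is then at most $(n-1)2^{n-1}\delta$, so a minimizer satisfies
\[
d(M,x)\le\delta+(n-1)2^n\delta<n2^n\delta .
\]
Adding to $x$ a small positive multiple of a \emph{COP} ranking makes all the inequalities strict.
\end{proof}

For each fixed $n$, then, one can meet \emph{COP} whenever possible and still have $\D\to0$ as $\K\to0$, as postulated in \cite{Source}. The question is how this depends on $n$.

\section{Forcing an Inequality between Weights}\label{sec:forcing}

We want to add concepts to a consistent matrix so that order preservation implies an inequality that the original weights violate. The inequality will be a positive combination of many instances of \eqref{eq:poip}, and small errors in the judgments will accumulate along them. The difficulty is that \emph{COP} concerns all quadruples. The new concepts must create no other comparison that reveals the accumulated error, for then the matrix would not be orderable. The following lemma supplies numbers with no unintended additive relations.

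\begin{lemma}\label{lem:mid}
For every integer $J\ge1$ there is $\rho\in(0,1)$ with the following property. For all integers $s\ge1$ and $1\le P<2^s$ there is a sequence
\[
w_{-1}=0,\quad w_0=1,\quad w_k=\tfrac12\,(w_{k-1}+w_{\pi(k)})\quad(1\le k\le L),
\]
with $-1\le\pi(k)\le k-2$ and $1\le L\le s+J+1$, such that:
\begin{enumerate}
\item[(a)] $w_L=\rho P2^{-s}$;
\item[(b)] if $h_{-1}=h_0=0$ and $h_k=1+\frac12(h_{k-1}+h_{\pi(k)})$, then $h_L\ge J/2$;
\item[(c)] the $w_k$ are distinct numbers in $[0,1]$, and if two different unordered pairs of indices (with repetition allowed) give the same sum of $w$'s, then they are $\{k,k\}$ and $\{k-1,\pi(k)\}$ for some $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A dyadic number in $(0,1)$ other than $1/2$ is the mean of $0$ or $1$ and a dyadic number in $(0,1)$ with half its denominator. So from $w_1=1/2$, using $\pi(k)\in\{-1,0\}$, we reach $w_{k_0}=P2^{-s}$ with $k_0\le s$. Make one more step with $\pi(k)=-1$, and then $J$ steps with $\pi(k)=k-2$. These steps multiply $w_{k_0}$ by a factor $\rho\in(0,1)$ that depends only on $J$, which gives (a). Induction gives $h_{k_0+1+j}\ge j/2$ for $-1\le j\le J$, and so (b) holds.

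Also by induction, $2^kw_k$ is an odd integer for every $k\ge0$. Hence the $w_k$ are distinct, and two different pairs with equal sums are disjoint. Let $k$ be the largest index in them; clearly $k\ge1$. After multiplying the equation by $2^k$, parity shows that $k$ occurs twice, so one pair is $\{k,k\}$. After multiplying it by $2^{k-1}$ instead, parity shows that the other pair contains $k-1$. Its second element must then be $\pi(k)$.
\end{proof}

\begin{lemma}\label{lem:force}
Let $0\le\theta<2$ and $r\ge3$, and let $y,\hat x\in\R^r$ satisfy
\begin{equation}\label{eq:sep}
|\ell(y)|\ge10\quad\text{and}\quad\ell(y)\,\ell(\hat x)>0\qquad\text{for every nonzero form }\ell .
\end{equation}
Let $s\ge1$ be an integer, and let $q\ge1$ linear functions be given, each of the shape
\[
\Lambda(x)=P\,(x_f-x_o)-P'(x_{f'}-x_o)
\]
with its own indices $f,f',o\le r$ and integers $1\le P,P'<2^s$. Suppose that each satisfies $\Lambda(\hat x)>0$ and $\Lambda(y)\ge-2^s$. Then there is a PC matrix $M$ with at most $r+q\bigl(6s+340/(2-\theta)\bigr)$ concepts such that:
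\begin{enumerate}
\item[(1)] $a_{ij}=y_i-y_j$ for $i,j\le r$, and $\delta(M)=1$;
\item[(2)] $M$ has a faithful ranking;
\item[(3)] every $\theta$-POIP ranking $x$ satisfies $\Lambda(x)>0$ for all the given $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=(2-\theta)/4$ and $J=\lceil12/\varepsilon\rceil$. Call the concepts $1,\dots,r$ \emph{old}.

\medskip\noindent\emph{Step 1: the new concepts.}
For each $\Lambda$ we add two \emph{arms} and one further concept $v$. The first arm has sign $\sigma=1$, head $f$, and the sequence of Lemma~\ref{lem:mid} for $P$. It consists of the concepts
\[
t^+,\quad t^-,\quad u,\quad g_{b,k}\quad(b=1,2,3;\ 0\le k\le L).
\]
The concepts $g_{b,k}$ with a fixed $b$ make up the \emph{ray} $b$. We also write $g_{b,-1}$ for the old concept $o$. The second arm is built in the same way with sign $\sigma=-1$, head $f'$, and the sequence for $P'$. Its objects are primed when the arms must be told apart; otherwise each formula applies to both. The number of concepts added for $\Lambda$ is at most $6(s+J)+19\le6s+340/(2-\theta)$.

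Writing each concept for its own variable, define the forms
\begin{align*}
A_1&=2f-t^+-t^-, & R_{b,k}&=g_{b,k-1}+g_{b,\pi(k)}-2g_{b,k}\quad(1\le k\le L),\\
A_2&=f+t^--u-g_{1,0}, & B_1&=g_{1,L}+g_{2,L}-v-g'_{3,L'},\\
A_3&=t^++u-g_{2,0}-g_{3,0}, & B_2&=g_{3,L}+v-g'_{1,L'}-g'_{2,L'} .
\end{align*}
The \emph{links} are the forms $\sigma A_1,\sigma A_2,\sigma A_3,\sigma R_{b,k}$ of all arms, together with all forms $B_1,B_2$.

Suppose that all links are positive at $x$. Induction on $k$ and addition of the forms $\sigma A_1,\sigma A_2,\sigma A_3$ give, respectively,
\[
\sigma\bigl(x(g_{b,k})-(1-w_k)x_o-w_kx(g_{b,0})\bigr)\le0,\qquad
\sigma\Bigl(\sum_bx(g_{b,0})-3x_f\Bigr)<0 .
\]
Using these for both arms, and $(B_1+B_2)(x)>0$ in the middle, we get
\[
3x_o+3w_L(x_f-x_o)>\sum_bx(g_{b,L})>\sum_bx(g'_{b,L'})>3x_o+3w'_{L'}(x_{f'}-x_o).
\]
By Lemma~\ref{lem:mid}(a), this gives $\Lambda(x)>0$. For (3) it therefore suffices to force all links to be positive.

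\medskip\noindent\emph{Step 2: coarse positions.}
For each arm choose reals $\gamma_0,\gamma_1,\gamma_2$, so that the numbers chosen for all arms together are linearly independent over $\Q$. Put $\gamma_3=-\gamma_1-\gamma_2$. Let $z$ be zero on the old concepts, and let
\[
z(t^\pm)=\pm\gamma_0,\qquad z(g_{b,k})=w_k\gamma_b,\qquad z(u)=-\gamma_0-\gamma_1,\qquad z(v)=-w_L\gamma_3-w'_{L'}\gamma'_3 .
\]
The new concepts receive distinct nonzero values, and every link vanishes at $z$. We claim that every form $\ell$ with $\ell(z)=0$ is, up to sign, equal to $\ell_0+\ell_1$, where $\ell_1$ is a possibly zero form in the old concepts and one of the following holds:
\begin{enumerate}
\item[(i)] $\ell_0=0$;
\item[(ii)] $\ell_0$ is a link, and $\ell_1=0$ if this link contains no old concept;
\item[(iii)] $\ell_0=A_1-\tilde A_1$ and $\ell_0+\ell_1=\tilde t^++\tilde t^--t^+-t^-$, where the tilde marks a different arm.
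\end{enumerate}

Each arm has two \emph{blocks}: the line $\Q\gamma_0$, to which $t^\pm$ belong, and the plane $\Q\gamma_1+\Q\gamma_2$, to which its rays belong. The sum of all blocks is direct, so the component of $\ell(z)$ in each block vanishes. In a plane, a rational combination $\alpha_1\gamma_1+\alpha_2\gamma_2+\alpha_3\gamma_3$ vanishes exactly when $\alpha_1=\alpha_2=\alpha_3$. Call the concepts $u$ and $v$ \emph{connectors}. Each has nonzero components in two blocks. Viewed as edges, they join the blocks into disjoint paths line--plane--plane--line. Assume that equal terms of opposite signs in $\ell$ have been cancelled.

First let $\ell$ contain no connector. A nonzero part of $\ell$ in a line must be $\pm(t^++t^-)$. In a plane the common value of $\alpha_1,\alpha_2,\alpha_3$ is zero, since otherwise $\ell$ would have three terms of the same sign. So the part of $\ell$ on each ray vanishes at $z$. Pad this part with $w_{-1}=0$ and apply Lemma~\ref{lem:mid}(c). If it is nonzero, it is $\pm R_{b,k}$, with the term $o$ omitted when $\pi(k)=-1$. It has at least three terms, and so leaves no room for another nonzero part on a ray or in a line. All remaining terms are old. Thus $\ell$ is a form in the old concepts, or arises from $\pm A_1$ or $\pm R_{b,k}$ by replacing old concepts with old concepts, or consists of two parts in lines. These are the cases (i), (ii) and (iii).

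Now let $\ell$ contain $j\ge1$ different connectors. They meet at least $j+1$ blocks. Their components in a block cannot cancel each other, because a line meets only one connector, and the two connectors meeting a plane have components parallel to $\gamma_1$ and $\gamma_3$. Hence $\ell$ also contains a concept belonging to each of these blocks. So $2j+1\le4$, that is, $j=1$.

We may assume that the connector has a positive coefficient. At most one other positive term remains. In a plane that it meets, the connector contributes a negative multiple of some $\gamma_b$. Since $\alpha_1=\alpha_2=\alpha_3$, the form must contain
\begin{center}
($+$) a positive term on the ray $b$, \quad or \quad ($-$) negative terms on both other rays.
\end{center}
If the connector is $v$, counting terms shows that ($+$) occurs in one of its planes and ($-$) in the other. This uses all four terms, and comparing coefficients gives $\ell=B_2$ or $\ell=-B_1$. If the connector is $u$, its component $-\gamma_0$ requires a term $+t^+$ or $-t^-$. In case ($-$) that term must be $+t^+$, and comparing coefficients gives $\ell=A_3$. In case ($+$) we have $\ell=u+g_{1,k}-t^--c$ for a concept $c$ with $z(c)=(w_k-1)\gamma_1$. No value of $z$ is a negative rational multiple of $\gamma_1$, so $k=0$ and $c$ is old. Then $\ell$ is $-A_2$ with $f$ replaced by $c$. The claim is proved.

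\medskip\noindent\emph{Step 3: fine positions.}
For $p\in\R^r$ and $\beta\in\R$, let $E(p,\beta)$ be the extension of $p$ given by
\[
t^+,t^-,u\ \mapsto\ p_f-2\sigma,\qquad
g_{b,k}\ \mapsto\ (1-w_k)p_o+w_k(p_f-4\sigma)+\sigma\beta h_k ,
\]
with the value at $v$ chosen so that $B_1=B_2$. Substitution shows that at $E(p,\beta)$
\begin{equation}\label{eq:values}
\begin{gathered}
\sigma A_1=\sigma A_2=\sigma A_3=4,\qquad \sigma R_{b,k}=-2\beta,\\
B_1=B_2=\tfrac32\Bigl(\rho2^{-s}\Lambda(p)-4(w_L+w'_{L'})+\beta(h_L+h'_{L'})\Bigr).
\end{gathered}
\end{equation}
Put $\eta=E(y,\varepsilon)$ and $\xi=E(S\hat x,-\varepsilon)$, where $S$ is large. By Lemma~\ref{lem:mid}(b) and the choice of $J$,
\[
B_1(\eta)=B_2(\eta)\ge\tfrac32(-1-8+12)>4 .
\]
Since $\Lambda(\hat x)>0$, we can fix $S$ so that all links are positive at $\xi$, and so that $|\ell_1(S\hat x)|\ge10$ for every nonzero form $\ell_1$ in the old concepts.

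\medskip\noindent\emph{Step 4: the matrix.}
Let $\tau(g_{b,k})=\sigma k$ for $k\ge0$, and let $\tau=0$ on all other concepts. For a sufficiently large $T$ define
\begin{equation}\label{eq:matrix}
a_{ij}\df T(z_i-z_j)+\eta_i-\eta_j+\sgn(\tau_j-\tau_i).
\end{equation}
Only the last term is inconsistent. It is a version, with ties, of the matrix with equal entries above the diagonal studied in \cite{KS}. Its sum around a triad is $\pm1$ if the three values of $\tau$ are distinct, and $0$ otherwise. The values $-1,0,1$ all occur, so $\delta(M)=1$. Since $z$ and $\tau$ vanish on the old concepts, (1) holds.

The gap of a quadruple $(i,j,k,l)$ with form $\ell$ equals
\[
T\ell(z)+\ell(\eta)+e,\qquad\text{where}\quad e=\sgn(\tau_j-\tau_i)+\sgn(\tau_k-\tau_l)\in[-2,2].
\]
In a link of the type $\sigma R$, the negative terms have larger $\tau$ than the positive ones. So $e=2$, and the gap is $2-2\varepsilon=1+\theta/2>\theta$. For every other link the gap is at least $4-2>\theta$. No link has old concepts on both sides, so $z_i-z_j=z_k-z_l\ne0$, and $a_{ij},a_{kl}$ have the same nonzero sign for large $T$. By Remark~\ref{rem:force}, $\theta$-\emph{POIP} forces all links to be positive. This proves (3).

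It remains to show that $x^*=Tz+\xi$ is faithful. Take a quadruple with a nonzero form $\ell$. If $\ell(z)\ne0$, then for large $T$ both the gap and $\ell(x^*)$ have the sign of $\ell(z)$. Otherwise $\ell(x^*)=\ell(\xi)$. Exchanging $(i,j)$ with $(k,l)$ if necessary, write $\ell=\ell_0+\ell_1$ as in Step 2. Note that $e=0$ in case (iii).

If $\ell_1\ne0$, then $\ell_0$ is neither $B_1$ nor $B_2$, and \eqref{eq:values} gives $|\ell_0(\eta)+e|\le8$ and $|\ell_0(\xi)|\le8$. So the gap has the sign of $\ell_1(y)$, and $\ell(\xi)$ has the sign of $\ell_1(\hat x)$. These agree by \eqref{eq:sep}. If $\ell_1=0$ and $\ell$ is a link, both numbers are positive. If $\ell_1=0$ in case (iii), both equal $4\sigma-4\tilde\sigma$. This proves (2).
\end{proof}

The role of the value $2$ is visible in Step 4. The last term of \eqref{eq:matrix} has inconsistency $1$, yet it adds $2$ to the gap of every link along a ray. A margin below $2$ leaves a surplus at each of these links, and the surpluses add up.

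\section{Properties of Order Preserving Procedures}

With Lemma~\ref{lem:force} we can force a small error in one weight. To obtain the exact exponential rate, we then double this error once for almost every remaining concept.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $n\ge3$ and $0\le\theta<2$
\begin{equation}\label{eq:main}
n^{-30}\,2^{\,n-C/(2-\theta)}\ \le\ H_n(\theta)\ \le\ n\,2^n ,
\end{equation}
whereas $H_n(\theta)\le1$ for $\theta\ge2-4/n$. The lower bound is witnessed by matrices that have a faithful ranking. They can be taken with entries in $[1/9,9]$ and with $\K$ arbitrarily small.
\end{theorem}

\begin{proof}
The upper bounds are Propositions~\ref{prop:gm} and~\ref{prop:upper}. The last sentence follows from the rest by scaling, which does not change $d/\delta$. We prove the lower bound.

Let $N\ge1$. Consider all nonzero integers $n_1+n_2-n_3-n_4$ with $n_1,\dots,n_4\in\{0,1,2,4,\dots,2^N\}$. Their product is even, and at most $2^{(N+2)^5}$ in absolute value. By Chebyshev's estimate, the product of the primes up to $X$ grows exponentially in $X$. So there is an odd prime $p=O(N^5)$ that divides none of these integers.

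Take $N+3$ old concepts $\alpha,\omega,0,1,\dots,N$, and put
\[
\zeta_\alpha=0,\qquad\zeta_\omega=p,\qquad\zeta_k=2^k\bmod p\in\{1,\dots,p-1\}.
\]
For $0\le k<N$ let $b_k=\alpha$ if $2\zeta_k<p$, and $b_k=\omega$ otherwise. Then the forms
\[
D_k(x)\df x_{k+1}+x_{b_k}-2x_k
\]
vanish at $\zeta$. Up to sign they are the only nonzero forms that do. Indeed, let $\ell\ne0$ and $\ell(\zeta)=0$. Substituting $2^k$ for each $x_k$, and $0$ for $x_\alpha$ and $x_\omega$, turns $\ell$ into a multiple of $p$. By the choice of $p$ this multiple is $0$. The form cannot involve $\alpha$ and $\omega$ alone, so let $k$ be the least numerical index in it. By parity its coefficient is $\pm2$. The two terms of the opposite sign must then be $x_{k+1}$ and one of $x_\alpha,x_\omega$, and $\ell(\zeta)=0$ selects $x_{b_k}$.

Define
\[
\Delta_k(x)\df\Bigl(1-\frac{\zeta_k}{p}\Bigr)(x_k-x_\alpha)+\frac{\zeta_k}{p}\,(x_k-x_\omega).
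\]
Then $\Delta_k(\zeta)=0$ and
\begin{equation}\label{eq:double}
\Delta_{k+1}=2\Delta_k+D_k .
\end{equation}
For a large $T_0$, let $y$ and $\hat x$ agree with $T_0\zeta$ at $\alpha$ and $\omega$, and let
\[
y_k=T_0\zeta_k-10-2^k,\qquad\hat x_k=T_0\zeta_k+3^k .
\]
We have $D_k(y)=10$ and $D_k(\hat x)=3^k$. Every nonzero form other than the $\pm D_k$ is nonzero at $\zeta$, so \eqref{eq:sep} holds for large $T_0$. The function
\[
\Lambda(x)=p\,\Delta_0(x)=p\,(x_0-x_\alpha)-(x_\omega-x_\alpha)
\]
satisfies $\Lambda(\hat x)=p$ and $\Lambda(y)=-11p$. Apply Lemma~\ref{lem:force} with $q=1$ and $s=\lceil\log_2(11p)\rceil$. It gives a matrix $M$ with a faithful ranking, with $\delta(M)=1$, and with at most $N+30\log_2N+C_1/(2-\theta)$ concepts, where $C_1$ is absolute.

Let $x$ meet $\theta$-\emph{POIP} for $M$. The lemma gives $\Delta_0(x)>0$. The quadruple $(k+1,k,k,b_k)$ has form $D_k$ and gap $10$, and for large $T_0$ both of its judgments have the sign of $\zeta_k-\zeta_{b_k}\ne0$. So $D_k(x)>0$ by Remark~\ref{rem:force}. Now \eqref{eq:double} yields $\Delta_N(x)>0$, while $\Delta_N(y)<-2^N$. The function $\Delta_N$ is a convex combination of two differences, and the judgments on the old concepts are the differences of $y$. Hence
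\[
d(M,x)\ge\Delta_N(x)-\Delta_N(y)>2^N .
\]

Given $n$, put $N=\lfloor n-30\log_2n-C_1/(2-\theta)\rfloor$. If $N\ge1$, clone concepts of $M$ until there are exactly $n$. This gives $H_n(\theta)\ge2^N$. If $N\le0$, use $d/\delta\ge1/3\ge2^{N-2}$ for any inconsistent matrix with a faithful ranking, for example $a_{ij}=(i-j)^3$. In both cases \eqref{eq:main} holds with $C=C_1+6$.
\end{proof}

The change from a constant price to an exponential one takes place in an interval of margins of length $O(1/n)$. The price is at most $1$ at $\theta=2-4/n$, and for large $n$ it is at least $2^{n/2}$ at $\theta=2-4C/n$. For procedures, the theorem has the following immediate meaning.

\begin{corollary}\label{cor:imp}
Let $0\le\theta<2$ and let $\kappa(n)=O(b^n)$ for some $b<2$. No priority deriving procedure has both of the following properties for all $n$:
\begin{enumerate}
\item its result meets $\theta$-POIP whenever the matrix has a faithful ranking;
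\item its result satisfies $1+\D\le(1-\K)^{-\kappa(n)}$ on all $n\times n$ matrices.
\end{enumerate}
\end{corollary}

This covers every procedure that imposes \emph{POIP} as a constraint or minimizes its violations first, as proposed in \cite{MR,Tu}, whatever its secondary objective. Saaty's index $\mathcal S=(\lambda_{\max}-n)/(n-1)$ satisfies $1+\mathcal S\le(1-\K)^{-1}$ \cite[Theorem 3]{Source}, so a guarantee $1+\D\le(1+\mathcal S)^{\kappa(n)}$ is excluded as well.

Tolerating a few violations does not remove the conflict.

\begin{corollary}\label{cor:many}
For $0\le\theta<2$ and $\kappa\ge2$ there is $r=O_\theta(\log\kappa)$ such that for every $n\ge r$ some $n\times n$ matrix with a faithful ranking has the following property: every ranking with $d\le\kappa\delta$ violates \eqref{eq:poip} for at least $\bigl(n/(4r)\bigr)^4$ quadruples.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives a matrix with $r=O_\theta(\log\kappa)$ concepts and a faithful ranking, all of whose $\theta$-\emph{POIP} rankings have $d>\kappa\delta$. By cloning, expand each concept to a class of at least $n/(2r)$ concepts, with $n$ in total. Given $x$ with $d\le\kappa\delta$, choose from each class a concept with a median value of $x$. The chosen concepts contain a quadruple $(i,j,k,l)$ that violates \eqref{eq:poip}. It remains a violation if $i,l$ are replaced by clones with no larger value and $j,k$ by clones with no smaller value. There are at least $n/(4r)$ choices for each position.
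\end{proof}

The next theorem describes how far the result can be moved. Call $y,\hat x\in\R^r$ \emph{ordinally equivalent and tie-free} if $\ell(y)\ell(\hat x)>0$ for every nonzero form $\ell$. Order preservation is unaffected by $x\mapsto\lambda x+\text{const}$ with $\lambda>0$, that is, by normalizing the weights or raising them to a positive power. So only ratios of differences can be forced.

\begin{theorem}\label{thm:any}
Let $0\le\theta<2$ and $r\ge3$, and let $y,\hat x\in\R^r$ be ordinally equivalent and tie-free, with $y_1<\dots<y_r$. For every $0<\epsilon<1/2$, the consistent matrix $a_{ij}=y_i-y_j$ can be extended by $O(\log(1/\epsilon))$ concepts to a PC matrix $M$ such that $\K(M)<\epsilon$, $M$ has a faithful ranking, and every $\theta$-POIP ranking $x$ satisfies $x_r>x_1$ and
\begin{equation}\label{eq:any}
\left|\frac{x_i-x_1}{x_r-x_1}-\frac{\hat x_i-\hat x_1}{\hat x_r-\hat x_1}\right|<\epsilon\qquad(1\le i\le r).
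\end{equation}
The implied constant depends on $y$, $\hat x$ and $\theta$. The size of the added judgments is not restricted.
\end{theorem}

\begin{proof}
It suffices to treat small $\epsilon$. For $1<i<r$ let $\alpha_i=(\hat x_i-\hat x_1)/(\hat x_r-\hat x_1)\in(0,1)$. Put $P=\lceil1/\epsilon\rceil$, $Q_i^-=\lceil P\alpha_i\rceil-1$ and $Q_i^+=\lfloor P\alpha_i\rfloor+1$. For small $\epsilon$ we have $1\le Q_i^-<P\alpha_i<Q_i^+\le P$. So the $2(r-2)$ functions
\[
P(x_i-x_1)-Q_i^-(x_r-x_1),\qquad Q_i^+(x_r-x_1)-P(x_i-x_1)
\]
are positive at $\hat x$. Their values at $y/\epsilon$ are $O(\epsilon^{-2})$, and the pair $y/\epsilon,\hat x$ satisfies \eqref{eq:sep} for small $\epsilon$. Apply Lemma~\ref{lem:force} to this pair with $s=O(\log(1/\epsilon))$, and scale the result by $\epsilon$. We obtain an extension of the given matrix with a faithful ranking and with $\K=1-e^{-\epsilon}<\epsilon$.

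At every $\theta$-\emph{POIP} ranking both functions are positive. Their sum shows that $x_r>x_1$. Hence $(x_i-x_1)/(x_r-x_1)$ lies strictly between $Q_i^-/P$ and $Q_i^+/P$, and both of these are within $1/P\le\epsilon$ of $\alpha_i$.
\end{proof}

For example, let an expert compare three concepts exactly according to the weights $1$, $2.9$ and $9$, and take the target weights $1$, $1.001$ and $9$. There are orderable extensions with arbitrarily small inconsistency in which every \emph{POIP} ranking with $\mu(c_3)/\mu(c_1)=9$ has $\mu(c_2)/\mu(c_1)<1.01$. The judgment $m_{21}=2.9$ is unchanged. Every indirect estimate $m_{2k}m_{k1}$ confirms it to within the factor $(1-\K)^{-1}$, and so does the eigenvector.

\section{Order Preservation on a Bounded Scale}\label{sec:scale}

Theorem~\ref{thm:main} concerns a ratio, and scaling its matrices into $[1/9,9]$ also shrinks their discrepancy. The following explicit family shows that, for $\theta=0$, the discrepancy itself can stay away from zero on this interval.

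\begin{theorem}\label{thm:scale}
For every $k\ge6$ there is a PC matrix $M$ with $2k+14$ concepts, entries in $[1/9,9]$, a faithful ranking and $\K(M)<2^{-k-2}$, such that every POIP ranking $\mu$ has $\D(M,\mu)>0.02$.
\end{theorem}

\begin{proof}
Let $q=2^k$ and
\[
U=\{0,1,\dots,7\}\cup\{7\cdot2^j:1\le j\le k\},\qquad V=\{0,1,\dots,5\}\cup\{5\cdot2^j:1\le j\le k\}.
\]
Take two groups of concepts, $u_t$ $(t\in U)$ and $v_t$ $(t\in V)$, and put
\[
z(u_t)=t,\qquad y(u_t)=\tfrac{15}{14}\,t,\qquad z(v_t)=y(v_t)=15q+t .
\]
We first show that for every form
\begin{equation}\label{eq:almost}
\ell(z)\ge0\quad\text{implies}\quad\ell(y)\ge-1 .
\end{equation}
Differences between the groups are at least $8q$ in $z$ and $7.5q$ in $y$. Differences within a group are at most $7q$ in $z$ and $7.5q$ in $y$. So if the coefficients of $\ell$ on the $v_t$ have a positive sum, then $\ell(y)\ge0$, and if they have a negative sum, then $\ell(z)<0$.

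If the sum is zero, write $\ell(z)=\beta-\alpha$ and $\ell(y)=\beta-\frac{15}{14}\alpha$, where $-\alpha$ and $\beta$ are the contributions of the two groups to $\ell(z)$. Assume that $\alpha\le\beta$. For $\alpha\le14$ we get $\ell(y)\ge-1$. For $\alpha>14$ both groups contribute, so $\alpha$ is a difference of two elements of $U$ and $\beta$ of two elements of $V$. Then $\alpha\in[\frac34,1]\cdot7\cdot2^j$ and $\beta\in[\frac34,1]\cdot5\cdot2^{j'}$ for some integers $j,j'$. Since $\frac34\cdot7>5$, we have $j'>j$, and so $\beta\ge7.5\cdot2^j\ge\frac{15}{14}\alpha$. This proves \eqref{eq:almost}.

Let $x^*(u_t)=z(u_t)-\gamma t^2$ and $x^*(v_t)=z(v_t)+\gamma t^2$. Choose $\gamma>0$ so small that every form that is nonzero at $z$ keeps its sign at $x^*$, and that $\gamma(x^*_i-x^*_j)\le1$ for all $i,j$. For $x^*_i>x^*_j$ define
\[
a_{ij}=-a_{ji}\df\max\{y_c-y_{c'}:\ 0<x^*_c-x^*_{c'}\le x^*_i-x^*_j\}+\gamma(x^*_i-x^*_j).
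\]
This is a positive and strictly increasing function of $x_i^*-x_j^*$, so $x^*$ is faithful. By \eqref{eq:almost}, the maximum exceeds $y_i-y_j$ by a number in $[0,1]$. Hence $\delta\le2$, and $0\le a_{ij}-(y_i-y_j)\le2$ for $x^*_i>x^*_j$.

Let $x$ meet \emph{POIP}, and put $X(t)=x(u_t)-x(u_0)$ and $Y(t)=x(v_t)-x(v_0)$. The vector $x^*$ is strictly concave in $t$ on the first group. So \emph{POIP} gives $X(7)<7X(1)$, and $X(2t)<2X(t)$ for $t=7,14,28,\dots,7q/2$. Therefore $X(7q)<7qX(1)$. Convexity on the second group gives $Y(5q)>5qY(1)$ in the same way, and comparing the first steps of the two groups gives $X(1)<Y(1)$. Thus $5X(7q)<7Y(5q)$. With $d=d(M,x)$ it follows that
\[
5(7.5q-d)<7(5q+2+d),\qquad\text{that is,}\qquad d>\frac{2.5q-14}{12}.
\]
All $|a_{ij}|$ are at most $20q+2$, so scaling by $\ln9/(20q+2)$ puts the entries of $M$ into $[1/9,9]$. After scaling, $\K\le\delta<(\ln9)/(10q)<2^{-k-2}$, and for $q\ge64$
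\[
\D\ge d>\frac{2.5q-14}{240q+24}\,\ln9>0.02 .\qedhere
\]
\end{proof}

For $k=10$ the matrix has $34$ concepts. The eigenvector reproduces every judgment to within $0.025\%$, while each order preserving ranking misses some judgment by more than $2\%$.

\section{Summary}

This article has compared two requirements on a ranking derived from pairwise comparisons: small discrepancy and order preservation. Preserving the order of preferences, when this is possible, costs only a constant factor. The same is true for intensities that differ by a factor greater than $(1-\K)^{-2}$. For every fixed smaller exponent, including the condition of Bana e Costa and Vansnick itself, the worst-case price is $2^n$ up to a polynomial factor. The exponent in Ku\l{}akowski's sufficient condition is therefore the smallest constant available to any procedure with a subexponential discrepancy guarantee. In particular, the violations of \emph{COP} for which the Eigenvector Method has been criticized cannot all be removed without giving up such a guarantee.

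These are worst-case results for real-valued judgments, and the lower bound in Theorem~\ref{thm:main} is informative only for large $n$. They do not say that order preserving procedures behave badly on typical small matrices. The exact polynomial factor in $H_n(\theta)$, and the values of $H_n(0)$ for the small sizes used in practice, remain to be determined.

\end{document}
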